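\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\softmax}{softmax}
\DeclareMathOperator{\MHA}{MHA}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\setlist[enumerate]{label=(\roman*),leftmargin=*,itemsep=2pt}

\title{Exact Sensitivity Beyond the Softmax and the Cost of Multiple Attention Heads}
\author{Claude}
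\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emadi showed that the softmax Jacobian at temperature $\tau$ has $\ell_\infty\to\ell_1$ norm $\theta(p)/\tau$, where $\theta(p)=4\max_Sp(S)(1-p(S))$. We extend this identity to the attention output, with the logits, the query, the keys and the values all varying, and with tokens in an arbitrary norm. For Euclidean tokens and logit scale $t$, the largest sensitivity to the query and tokens that is compatible with an attention row $p$ equals
\[
\theta t+\sqrt{1+\theta t^2}\quad\text{if }t^2(1-\theta)\le1,
\qquad
2\theta t+\sqrt{1-\theta}\quad\text{otherwise},
\]
where $\theta=\theta(p)$. The previous bound was $1+2\theta t$. We then study the best length-independent Lipschitz constant $C_H(t)$ of $H$-head self-attention in the block-$\infty$/RMS norm, normalized by the spectral norms of the full projections. For one head, $C_1(t)=t+\sqrt{t^2+1}$. If heads may have different masks, the best constant is exactly $t+\sqrt{t^2+H}$. With a common mask, as in standard attention, it is bounded in $H$: we prove $C_H(t)\le\frac54C_1(t)$ for all $H$ and $t$. We also determine the remaining dependence on $H$ at large scale: $C_H(t)=t+\sqrt{t^2+N_H(t)}$ with $N_H(t)\sim\min\{H,\log t/\log\log t\}$ as $t\to\infty$, uniformly in $H$.
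\end{abstract}

\section{Introduction}
\label{sec:intro}

Self-attention \citep{vaswani} has no global Lipschitz constant \citep{kim}. Stability guarantees for transformers therefore rest on estimates over bounded inputs, and these estimates are used to set the scale of attention blocks and to certify trained networks \citep{large,newhouse}. We ask how far they can be improved. How sensitive can the output of attention be, given its attention row? What is the best Lipschitz constant of one head? How much does that constant grow when heads are added?

Existing work gives sharp answers for the softmax and upper bounds for the layer around it. \emph{Softmax-level results} include the optimal global Lipschitz constants \citep{nair,ma} and the optimal total-variation bound for finite perturbations \citep{cohen}. Our starting point is the pointwise identity $\|J_\tau(u)\|_{\infty\to1}=\theta(p)/\tau$ of \citet[Theorem~3.2]{emadi} for the Jacobian of $u\mapsto p=\softmax(u/\tau)$. \emph{Layer-level results} in the maximum token norm \citep{edelman,large,newhouse,emadi} bound the effects of queries, keys and values separately and add them. In this way \citet[Theorem~4.1]{emadi} obtains $1+2\theta t$ for a normalized head of logit scale $t$, and then sums over heads. To our knowledge, the optimal constant in this geometry was not known even for one head.

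\paragraph{Our approach: treating the pathways jointly.}
A token perturbation acts on the values through its weighted mean and on the keys through its fluctuation about that mean. In a Euclidean ball these two quantities cannot both be maximal, and the tradeoff can be solved exactly. Heads constrain one another in a similar way. Their attention rows are exponential tilts of a single distribution, so two heads can look at different tokens only by spending query norm or by giving up variance.

\paragraph{Contributions.}
\textbf{(1) An exact identity for the attention output.} We compute the worst-case sensitivity of attention for every row $p$, every token norm, and all budgets on the perturbations of logits, query and tokens (Theorem~\ref{thm:main}). Emadi's identity is the case in which only the logits move. For Euclidean tokens the answer depends on $p$ only through $\theta(p)$ and has two regimes.

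\textbf{(2) Sharp constants for self-attention.} The identity gives a local multi-head bound that improves Emadi's and is attained up to an explicit term proportional to the weight a token puts on itself (Theorem~\ref{thm:local}). We find the optimal Lipschitz constant for one head, and for any number of separately masked heads (Theorem~\ref{thm:sharp}).

\textbf{(3) Dependence on the number of heads.} With a common mask and fixed norms of the full projections, any number of heads costs at most $25\%$ more than one head (Theorem~\ref{thm:free}). At logit scale $t$, the effective number of heads saturates at $(1+o(1))\log t/\log\log t$. We prove matching upper and lower bounds, including the leading constant (Theorem~\ref{thm:count}).

\section{Geometric Framework}
\label{sec:framework}

This section fixes the norm and records the standard facts used later.

\paragraph{Notation.}
We write $|x|$ for the Euclidean norm, $\|W\|_2$ for the spectral norm, and $p(S)=\sum_{j\in S}p_j$ for a probability vector $p$ on $[L]$. For vectors $f=(f_j)$ and scalars $\xi=(\xi_j)$, set
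\[
\E_pf=\sum_jp_jf_j,\qquad
\Var_pf=\E_p|f-\E_pf|^2,\qquad
\Cov_p(f,\xi)=\E_p[f\,(\xi-\E_p\xi)].
\]
A dot marks a tangent direction or the corresponding directional derivative. Logarithms are natural.

\begin{definition}[Block-$\infty$/RMS geometry; \citealp{large,emadi}]
For $U\in\R^{L\times d}$ with rows $U_j$, let $\|U\|_{\infty,\mathrm{rms}}=\max_j|U_j|/\sqrt d$. Let $\mathcal D_B$ be the closed ball of radius $B>0$ in this norm, and $\Lip(G;\mathcal D_B)$ the Lipschitz constant of a map $G$ on that ball, with the same norm on inputs and outputs.
\end{definition}

\begin{lemma}[Weighted means]
\label{lem:basic}
\leavevmode
\begin{enumerate}
\item If $p=\softmax(\ell)$, the derivative of $\E_pf$ in the direction $(\dot f,\dot\ell)$ is $\E_p\dot f+\Cov_p(f,\dot\ell)$.
\item $|\Cov_p(f,\xi)|^2\le\Var_pf\,\Var_p\xi$. If all $|f_j|\le1$, then $|\E_pf|^2+\Var_pf\le1$.
\item For smooth $G$, $\Lip(G;\mathcal D_B)=\max_{U\in\mathcal D_B}\|DG(U)\|$ in the induced operator norm.
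\end{enumerate}
\end{lemma}

The proofs are in Appendix~\ref{app:framework}. The second inequality in (ii) is the constraint that couples values and keys.

\section{Exact Attention Sensitivity}
\label{sec:exact}

Let $E\ne\{0\}$ be a finite-dimensional real normed space, with dual $E^*$. Given tokens $X=(x_1,\dots,x_L)\in E^L$, a query $q\in E^*$ and logit offsets $u\in\R^L$, the attention output is
\[
F(u,q,X)=\sum_jp_jx_j,\qquad p=\softmax\bigl((u_j+\ip{q}{x_j})_{j\in[L]}\bigr).
\]
Each token serves as both key and value, as it does in a transformer. The temperature is absorbed into $u$ and $q$, the query and key projections are absorbed into $q$, and the value projection is applied afterwards.

\begin{definition}[Sensitivity of an attention row]
Let $p$ be a probability vector with positive entries, and let $t,\alpha,\beta,\gamma\ge0$. Define $\mathcal S_E(p,t;\alpha,\beta,\gamma)$ as the supremum of $\|DF(u,q,X)[\dot u,\dot q,\dot X]\|$ over all base points with attention row $p$ and all directions satisfying
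\[
\max_j\|x_j\|\le1,\quad \|q\|_*\le t,\qquad
\max_j\|\dot x_j\|\le\alpha,\quad \|\dot q\|_*\le\beta,\quad \|\dot u\|_\infty\le\gamma.
\]
\end{definition}

The answer involves Emadi's balanced-mass factor $\theta(p)=4\max_{S\subseteq[L]}p(S)(1-p(S))$ and two functions defined for $s,\theta\in[0,1]$:
\begin{align*}
\omega_E(s,t)&=\max_{\|a\|,\|a'\|\le1}\Bigl\{\|sa+(1-s)a'\|+2ts(1-s)\|a-a'\|\Bigr\},\\
\psi(\theta,t)&=
\begin{cases}
\sqrt{1+\theta t^2}, & t^2(1-\theta)\le1,\\
\sqrt{1-\theta}+\theta t, & t^2(1-\theta)\ge1.
\end{cases}
\end{align*}

\begin{theorem}[Exact sensitivity of the attention output]
\label{thm:main}
For every $E$, the supremum is attained and
\begin{equation}
\label{eq:general}
\mathcal S_E(p,t;\alpha,\beta,\gamma)
=\max_{S\subseteq[L]}\Bigl\{\alpha\,\omega_E(p(S),t)+4(\beta+\gamma)\,p(S)(1-p(S))\Bigr\}.
\end{equation}
If $E$ is Euclidean of dimension at least two, then
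\begin{equation}
\label{eq:euclid}
\mathcal S_E(p,t;\alpha,\beta,\gamma)=\alpha\,\psi(\theta(p),t)+(\beta+\gamma)\,\theta(p).
\end{equation}
\end{theorem}

Appendix~\ref{app:exact} proves the theorem by splitting the tokens according to whether their weights rise or fall, and averaging the perturbation over each part.

\begin{remark}[The softmax identity as a special case]
Take $\alpha=\beta=0$, $\gamma=1/\tau$ and $\dot u=\xi/\tau$. Then $DF=\sum_j(J_\tau\xi)_jx_j$, where $J_\tau=(\operatorname{Diag}(p)-pp^\top)/\tau$. The largest norm of this sum over tokens in the unit ball is $\|J_\tau\xi\|_1$. Thus \eqref{eq:general} reduces to $\|J_\tau\|_{\infty\to1}=\theta(p)/\tau$.
\end{remark}

In self-attention the offsets are fixed and the query is a linear function of a token. The relevant budgets are then $(\alpha,\beta,\gamma)=(1,t,0)$, and we write the Euclidean value as
\[
\Psi(\theta,t)=\theta t+\psi(\theta,t).
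\]

\begin{corollary}[Regimes]
\label{cor:regimes}
Let $t>0$ and $\theta=\theta(p)$.
\begin{enumerate}
\item Strict gain: $\Psi$ is nondecreasing in both arguments, and $\Psi(\theta,t)<1+2\theta t$ if $\theta>0$.
\item Bisectable rows: if $\theta=1$, then $\Psi=t+\sqrt{1+t^2}$.
\item Dominant token: if $p_{\max}\ge\frac12+\frac1{2t}$, then $\Psi=2p_{\max}-1+8t\,p_{\max}(1-p_{\max})$.
\item Other norms: for $E=\ell_1^d$ or $\ell_\infty^d$ with $d\ge2$, $\mathcal S_E(p,t;1,t,0)=1+2\theta t$. If $\theta=1$, the Euclidean norm minimizes $\mathcal S_E(p,t;1,t,0)$ among all norms in dimension at least two.
\end{enumerate}
\end{corollary}

\paragraph{Implications for the choice of geometry.}
Adding the three pathways loses nothing when tokens are measured in $\ell_1$ or $\ell_\infty$. The gain in the RMS norm comes from the curvature of its unit ball, and on bisectable rows no other norm gains more.

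\section{Layerwise Stability Analysis}
\label{sec:layers}

We now pass from one attention output to a full self-attention layer. Appendix~\ref{app:layers} contains the proofs.

\paragraph{Architectural assumptions.}
There are $H$ heads of width $d_h\ge2$, and $d=Hd_h$. With $W_h^Q,W_h^K,W_h^V\in\R^{d\times d_h}$ and $W^O\in\R^{d\times d}$, the layer is
\begin{gather*}
\MHA(U)=[A_1UW_1^V\,|\cdots|\,A_HUW_H^V]\,W^O,\\
A_h=\softmax\bigl(UM_hU^\top+u^h\bigr),\qquad M_h=\frac{W_h^Q(W_h^K)^\top}{\tau\sqrt{d_h}},
\end{gather*}
with the softmax taken by rows. The fixed matrix $u^h$ holds positional offsets and masks. Its entries may be $-\infty$, provided each row has a finite entry. Offsets are \emph{shared} if $u^h$ does not depend on $h$. This covers ordinary unmasked and causal attention. We write $W^V=[W_1^V|\cdots|W_H^V]$, and likewise $W^Q$ and $W^K$.

\subsection{Local Multi-Head Sensitivity}

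Let $\Lambda_i(U)$ be the operator norm of the derivative of output row $i$, from the block-$\infty$/RMS norm to the RMS norm. Then $\|D\MHA(U)\|=\max_i\Lambda_i(U)$.

\begin{theorem}[Sharp local bound]
\label{thm:local}
Let $t_h=\|M_h\|_2\max_j|U_j|^2$. For arbitrary offsets,
\begin{equation}
\label{eq:local}
\Lambda_i(U)\le\|W^O\|_2\Bigl(\sum_{h=1}^H\|W_h^V\|_2^2\;\Psi\bigl(\theta(A_h[i,:]),t_h\bigr)^2\Bigr)^{1/2}.
\end{equation}
Conversely, fix a probability vector $p$, a position $i$, a scale $t>0$ and numbers $\nu_h\ge0$. There are weights, shared offsets and an input with $\|W^O\|_2=1$, $\|W_h^V\|_2=\nu_h$, $t_h=t$ and $A_h[i,:]=p$ for all $h$, such that
\[
\Lambda_i(U)\ge\Bigl(\sum_h\nu_h^2\Bigr)^{1/2}
\Bigl[\Psi(\theta(p),t)-p_i\bigl(\sqrt{1+\theta(p)t^2}-t\bigr)_+\Bigr].
\]
\end{theorem}

The subtracted term is at most $p_i$, and it vanishes if $t^2(1-\theta(p))\ge1$. It appears because token $i$ is both the query and one of the keys. The bound of \citet[Theorem~4.1]{emadi} follows from \eqref{eq:local} on replacing $\Psi$ by $1+2\theta t$, the root-sum-square by a sum, and $\|W_h^Q(W_h^K)^\top\|_2$ by $\|W_h^Q\|_2\|W_h^K\|_2$.

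\subsection{Optimal Lipschitz Constants}

Spectral constraints are usually placed on whole projection matrices, so we normalize by those.

\begin{definition}[Logit scale and optimal constants]
The \emph{logit scale} of a layer on $\mathcal D_B$ is
\[
dB^2\,\bigl\|[M_1|\cdots|M_H]\bigr\|_2\;\le\;\frac{dB^2}{\tau\sqrt{d_h}}\,\|W^Q\|_2\max_h\|W_h^K\|_2.
\]
For $t>0$, let $C_H(t)$ be the least constant such that
\[
\Lip(\MHA;\mathcal D_B)\le C_H(t)\,\|W^O\|_2\|W^V\|_2
\]
for all $L$, all $B$, and all $H$-head layers with shared offsets and logit scale at most $t$. Define $C_H^{\mathrm{sep}}(t)$ in the same way with arbitrary offsets. All statements below are uniform in $d_h\ge2$, which we omit from the notation.
\end{definition}

\begin{theorem}[Exact constants]
\label{thm:sharp}
For every $H\ge1$ and $t>0$,
\[
t+\sqrt{t^2+1}\;=\;C_1(t)\;\le\;C_H(t)\;\le\;C_H^{\mathrm{sep}}(t)\;=\;t+\sqrt{t^2+H}.
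\]
\end{theorem}

\subsection{Dependence on the Number of Heads}

By Theorem~\ref{thm:sharp}, any argument that remains valid for separately masked heads gives a constant of at least $\sqrt H$. Sharing the mask removes this growth.

\begin{theorem}[A bound independent of the number of heads]
\label{thm:free}
For every $H\ge1$,
\[
C_H(t)\le
\begin{cases}
1+2t, & 0<t\le1,\\
t+\sqrt{2+2t^2}, & t\ge1.
\end{cases}
\]
In particular, $C_1(t)\le C_H(t)\le\frac54\,C_1(t)$ for all $H$ and $t$.
\end{theorem}

To describe what dependence remains, define the \emph{effective number of heads} $N_H(t)\in[1,H]$ by
\[
C_H(t)=t+\sqrt{t^2+N_H(t)}.
\]
It is the number of separately masked heads that would give the same constant.

\begin{theorem}[Effective number of heads]
\label{thm:count}
As $t\to\infty$, uniformly over $H\ge1$,
\[
N_H(t)=(1+o(1))\,\min\Bigl\{H,\ \frac{\log t}{\log\log t}\Bigr\}.
\]
\end{theorem}

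The upper bound rests on a separation property. If two heads have large queries and nearly maximal value variance, then their query norms $b\ge b'$ satisfy $b/b'\ge\log b$. The lower bound builds a hierarchy of heads whose query norms are spaced only slightly more widely. All our lower bounds on $C_H(t)$ use $W^K=W^V=W^O=-W^Q=I$ and no positional offsets, and they hold with or without the causal mask.

\subsection{Discussion}

These constants can be inserted into any compositional stability bound. Suppose, for example, that the normalization maps of a pre-LN layer are $L_{\mathrm{LN}}$-Lipschitz with range in $\mathcal D_B$, and that its feed-forward map is $L_{\mathrm{FFN}}$-Lipschitz. The layer then has Lipschitz constant at most
\[
\bigl(1+L_{\mathrm{LN}}\,C_H(t)\|W^O\|_2\|W^V\|_2\bigr)\bigl(1+L_{\mathrm{LN}}L_{\mathrm{FFN}}\bigr).
\]
Theorem~\ref{thm:local} uses per-head norms and is never weaker than Emadi's bound. The constant $C_H(t)$ uses full-matrix norms, and is most useful when heads read nearly orthogonal subspaces. For given weights one may take the smaller of the two.

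\section{Comparison of Constants}
\label{sec:comparison}

The table evaluates the formulas in two settings from the literature; no experiments are involved. The first is the single-head module of \citet{large}, in which $t\le1$ and $\|W^O\|_2\|W^V\|_2\le1$. The second has the dimensions used by \citet{emadi}, namely $d=1280$, $H=20$ and $d_h=64$. There we take $B=\tau=1$ and orthogonal projections, so that $t=160$.

\begin{center}
\begin{tabular}{lcc}
\toprule
Setting & Earlier upper bound & Optimal constant (Theorem~\ref{thm:sharp})\\
\midrule
$H=1$, $t=1$ & $3$ & $1+\sqrt2$\\
$H=20$, $t=160$ & $20\,(1+320)=6420$ & between $320.00$ and $320.07$\\
\bottomrule
\end{tabular}
\end{center}

In the first setting, the multiplier $1/3$ used to make the head nonexpansive can be raised to $\sqrt2-1$, and no further.

\section{Conclusion}

The balanced-mass factor determines the worst-case sensitivity of the whole Euclidean attention output, through the formula \eqref{eq:euclid}. One head has optimal Lipschitz constant $t+\sqrt{t^2+1}$. Further heads with the same mask raise this by a factor of at most $5/4$, and at large logit scale they act like at most $(1+o(1))\log t/\log\log t$ separately masked heads.

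\textbf{Limitations.} The exact statements are worst cases over the stated classes; for a particular trained layer they are upper bounds. Attaining them at an arbitrarily prescribed row $p$ uses logit offsets. For $H\ge2$ with a shared mask we have no closed form for $C_H(t)$. Theorem~\ref{thm:count} is asymptotic, with large implicit constants and very long extremal sequences, so Theorems~\ref{thm:sharp} and~\ref{thm:free} are the ones to use numerically. For rotary embeddings we prove only the weaker $H$-independent bound of Remark~\ref{rem:rope}.

\appendix

\section{Proofs for Section~\ref{sec:framework}: Geometric Framework}
\label{app:framework}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
Part (i) follows from $\dot p_j=p_j(\dot\ell_j-\E_p\dot\ell)$ and the product rule. For (ii), write $\Cov_p(f,\xi)=\E_p[(f-\E_pf)(\xi-\E_p\xi)]$ and apply Cauchy--Schwarz; the second claim follows from $|\E_pf|^2+\Var_pf=\E_p|f|^2$. For (iii), integration along segments gives $\Lip\le\max\|DG\|$. Difference quotients give $\|DG(U)\|\le\Lip$ at interior points, and continuity extends this to the boundary.
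\end{proof}

\section{Proofs for Section~\ref{sec:exact}: Exact Attention Sensitivity}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:basic}(i),
\[
DF=\E_p\dot x+\Cov_p(x,\dot\ell),\qquad
\dot\ell_j=\dot u_j+\ip{\dot q}{x_j}+\ip{q}{\dot x_j}.
\]

\emph{Upper bound.} Since $\|x_j\|\le1$,
\begin{equation}
\label{eq:mad}
\|DF\|\le\|\E_p\dot x\|+\E_p|\dot\ell-\E_p\dot\ell|.
\end{equation}
If $\dot\ell$ is constant, this is at most $\alpha$, which is the term $S=\emptyset$ of \eqref{eq:general}. Otherwise let $S=\{j:\dot\ell_j>\E_p\dot\ell\}$ and $s=p(S)\in(0,1)$. Write the conditional means of $\dot x$ on $S$ and $S^c$ as $\alpha a$ and $\alpha a'$, with $\|a\|,\|a'\|\le1$. Then $\E_p\dot x=\alpha(sa+(1-s)a')$. The positive and negative parts of a centered variable have the same mean, so
\begin{align*}
\E_p|\dot\ell-\E_p\dot\ell|
&=2s\bigl(\E_p[\dot\ell\mid S]-\E_p\dot\ell\bigr)
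=2s(1-s)\bigl(\E_p[\dot\ell\mid S]-\E_p[\dot\ell\mid S^c]\bigr)\\
&\le2s(1-s)\bigl(2\gamma+2\beta+\alpha t\|a-a'\|\bigr).
\end{align*}
Substitution in \eqref{eq:mad} gives $\|DF\|\le\alpha\,\omega_E(s,t)+4(\beta+\gamma)s(1-s)$.

\emph{Attainment.} Fix any $S$, put $s=p(S)$, and let $a,a'$ attain $\omega_E(s,t)$. Choose a unit vector $v$ of which $sa+(1-s)a'$ is a nonnegative multiple. By duality there are $q,\dot q$ with $\|q\|_*\le t$, $\|\dot q\|_*\le\beta$, $\ip{q}{a-a'}=t\|a-a'\|$ and $\ip{\dot q}{v}=\beta$. Set
\[
(x_j,\dot x_j,\dot u_j)=
\begin{cases}
(v,\alpha a,\gamma), & j\in S,\\
(-v,\alpha a',-\gamma), & j\notin S,
\end{cases}
\qquad u_j=\log p_j-\ip{q}{x_j}.
\]
The attention row is $p$. Both $x$ and $\dot\ell$ are constant on $S$ and on $S^c$, so
\[
DF=\alpha(sa+(1-s)a')+2s(1-s)\bigl(2\gamma+2\beta+\alpha t\|a-a'\|\bigr)v.
\]
Both terms are nonnegative multiples of $v$, so their norms add. This proves \eqref{eq:general}.

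\emph{Euclidean tokens.} Put $\vartheta=4s(1-s)$ and $D=|a-a'|/2\in[0,1]$. Then
\[
|sa+(1-s)a'|^2+\vartheta D^2=s|a|^2+(1-s)|a'|^2\le1.
\]
Equality holds for unit vectors, and in dimension at least two these realize every $D\in[0,1]$. Hence
\begin{equation}
\label{eq:variational}
\omega_E(s,t)=\max_{0\le D\le1}\bigl\{\sqrt{1-\vartheta D^2}+\vartheta tD\bigr\}
=\max_{0\le r\le\sqrt\vartheta}\bigl\{\sqrt{1-r^2}+\sqrt\vartheta\,tr\bigr\}.
\end{equation}
For $\vartheta=0$ this equals $1=\psi(0,t)$. For $\vartheta>0$ the first objective is concave, with stationary point $D=t/\sqrt{1+\vartheta t^2}$. That point lies in $[0,1]$ exactly when $t^2(1-\vartheta)\le1$, and the value there is $\sqrt{1+\vartheta t^2}$. Otherwise the maximum is at $D=1$. Thus $\omega_E(s,t)=\psi(\vartheta,t)$.

The last expression in \eqref{eq:variational} is nondecreasing in $\vartheta$ and in $t$. A set attaining $\theta(p)$ therefore maximizes both terms of \eqref{eq:general}, which proves \eqref{eq:euclid}.
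\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regimes}]
(i) Monotonicity was just shown. If $\theta t>0$, the first objective in \eqref{eq:variational} could equal $1+\theta t$ only if $D=0$ and $D=1$ at once.

(ii) Substitute $\theta=1$.

(iii) Every subset has mass at least $p_{\max}$ or at most $1-p_{\max}$. Hence $\theta=4p_{\max}(1-p_{\max})$, as in \citet[Corollary~3.4]{emadi}. Then $\sqrt{1-\theta}=2p_{\max}-1\ge1/t$, and the second branch of $\psi$ applies.

(iv) The triangle inequality gives $\omega_E(s,t)\le1+4s(1-s)t$. Equality holds in $\ell_1^d$ for two distinct coordinate vectors, and in $\ell_\infty^d$ for $(1,\pm1,0,\dots,0)$. For the last claim we use the theorem of \citet{nordlander}: if $\dim E\ge2$ and $0<D<1$, then
\[
\sup\bigl\{\tfrac12\|a+a'\|:\ \|a\|=\|a'\|=1,\ \|a-a'\|\ge2D\bigr\}\ge\sqrt{1-D^2}.
\]
Taking $D=t/\sqrt{1+t^2}$ gives $\omega_E(\frac12,t)\ge\sqrt{1+t^2}$. Now use a set of mass $\frac12$ in \eqref{eq:general}.
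\end{proof}

\section{Proofs for Section~\ref{sec:layers}: Layerwise Stability}
\label{app:layers}

Fix an output row $i$ and a radius $R>0$ with $|U_j|\le R$ for all $j$. Regard $x_j=U_j^\top/R$ as a column vector, and put $q_h=R^2M_h^\top x_i$. The row $p_h=A_h[i,:]$ has logits $u^h_{ij}+\ip{q_h}{x_j}$. Masked positions have weight zero and can be dropped. We write $\E_h,\Var_h,\Cov_h$ for moments under $p_h$.

Head $h$ outputs $R\,(W_h^V)^\top\E_hx$. The factors $R$ and $\sqrt d$ cancel between input and output. So $\Lambda_i(U)$ is the largest Euclidean norm, over directions with all $|\dot x_j|\le1$, of the derivative of
\[
(W^O)^\top\bigl((W_h^V)^\top\E_hx\bigr)_{h=1}^H.
\]

\subsection{Proof of Theorem~\ref{thm:local}: Sharp Local Bound}

\emph{Upper bound.} By continuity we may assume $U\ne0$. Take $R=\max_j|U_j|$, so that $|q_h|,|\dot q_h|\le t_h$. By Theorem~\ref{thm:main}, the derivative of $\E_hx$ has norm at most $\Psi(\theta(p_h),t_h)$. Applying $(W_h^V)^\top$, concatenating, and applying $(W^O)^\top$ gives \eqref{eq:local}.

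\emph{Lower bound.} Take $R=1$, $\theta=\theta(p)$ and $\kappa=\sqrt{1-\theta}$. A set attaining $\theta$, or its complement, gives signs $\varepsilon_j=\pm1$ with $\E_p\varepsilon=\kappa$. In a plane $\Pi\subseteq\R^d$, choose unit vectors $v,w$ with $\ip{v}{w}=\min\{1,t\kappa\}$. Let $P$ be an isometry of $\Pi$ that exchanges $v$ and $w$, extended by zero on $\Pi^\perp$.

Set $M_h^\top=\varepsilon_itP$ for all $h$, which is possible because $d_h\ge2$. Let $(W_h^V)^\top$ be $\nu_h$ times an isometry on $\Pi$ and zero on $\Pi^\perp$, and let $W^O=I$. Take $x_j=\varepsilon_jv$ and $\dot x_i=\varepsilon_iw$. Then $q_h=tw$ and $\dot q_h=tv$. The shared offsets $u_{ij}=\log p_j-t\ip{w}{x_j}$ make every head's row equal to $p$. The component along $v$ of the derivative of $\E_hx$ is
\begin{equation}
\label{eq:component}
\theta t+\sum_jp_j\ip{g_j}{\dot x_j},\qquad g_j=v+t(\varepsilon_j-\kappa)w.
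\end{equation}

If $t\kappa\ge1$, then $w=v$. Taking $\dot x_j=\varepsilon_jv$ for all $j$ makes \eqref{eq:component} equal to $2\theta t+\kappa=\Psi(\theta,t)$.

If $t\kappa<1$, then
\[
|g_j|^2=1+t^2(\varepsilon_j-\kappa)(\varepsilon_j+\kappa)=1+\theta t^2,
\qquad \ip{g_i}{\varepsilon_iw}=t.
\]
Taking $\dot x_j=g_j/|g_j|$ for $j\ne i$ makes \eqref{eq:component} equal to $\Psi(\theta,t)-p_i(\sqrt{1+\theta t^2}-t)$.

In both cases head $h$ multiplies this component by $\nu_h$, and the heads write to orthogonal blocks. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}: Exact Constants}

We prove an upper and a lower estimate in forms that will be reused. From now on $R=\sqrt d\,B$.

\paragraph{Upper estimate.}
We may assume $W^V,W^O\ne0$. Put $V_h=(W_h^V)^\top/\|W^V\|_2$ and $b_h=|q_h|$. If the logit scale is at most $t$, then
\begin{equation}
\label{eq:budgets}
\sum_h|V_hy|^2\le|y|^2\quad(y\in\R^d),\qquad
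\sum_hb_h^2\le t^2,\qquad \sum_h|\dot q_h|^2\le t^2.
\end{equation}
The derivative of $V_h\E_hx$ is $o_h+o_h'$, where
\[
o_h=V_h\E_h\dot x+\Cov_h\bigl(V_hx,\ip{q_h}{\dot x}\bigr),\qquad
o_h'=\Cov_h\bigl(V_hx,\ip{\dot q_h}{x}\bigr).
\]
Define
\[
a_h=|V_h\E_h\dot x|\in[0,1],\qquad
\sigma_h=\sqrt{\Var_h(V_hx)}\in[0,1],\qquad
T=\Bigl(\sum_h|o_h|^2\Bigr)^{1/2}.
\]

\begin{lemma}[Joint value and key estimate]
\label{lem:upper}
For arbitrary offsets, the derivative of output row $i$ has norm at most $\|W^O\|_2\|W^V\|_2\,(t+T)$, and
\begin{equation}
\label{eq:head}
|o_h|\le a_h+b_h\sigma_h\sqrt{1-a_h^2}\le\sqrt{1+b_h^2\sigma_h^2}.
\end{equation}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:basic}(ii) gives $|o_h'|\le|\dot q_h|$. The first claim follows from \eqref{eq:budgets} and the triangle inequality. The same lemma gives
\[
\Var_h\ip{q_h}{\dot x}\le b_h^2\Var_h\dot x\le b_h^2(1-|\E_h\dot x|^2)\le b_h^2(1-a_h^2).
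\]
This yields the first inequality in \eqref{eq:head}. The second is Cauchy--Schwarz in $\R^2$.
\end{proof}

By Lemma~\ref{lem:basic}(iii), an upper bound on $t+T$ that holds for all layers, inputs, rows and directions is an upper bound on the optimal constant.

\paragraph{Lower estimate.}
Take $W^K=W^V=W^O=I$ and $W^Q=-I$, and choose $B$ with $dB^2/(\tau\sqrt{d_h})=t$. The logit scale is then $t$. For the last row $i=L$ we have $q_h=-tP_hx_L$, where $P_h$ projects onto the $h$-th coordinate block. The causal mask does not affect this row. Choose orthonormal vectors $z_h,w_h$ in block $h$.

Let $k\le H$ and $b_1,\dots,b_k>0$ with $\sum_hb_h^2=t^2$. Put
\[
c_h=\sqrt{1+b_h^2},\qquad \Gamma=\Bigl(\sum_{h\le k}c_h^2\Bigr)^{1/2}=\sqrt{t^2+k}.
\]
For $g\le k$, let $\eta_g\in\operatorname{span}\{w_h:h<g\}$ satisfy $|\eta_g|\le1$, and put $r_g=\sqrt{1-|\eta_g|^2}$. The sequence consists of $k$ nonempty groups followed by the query token. Group $g$ has equally many tokens of each sign in
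\[
x=\pm r_gz_g-\eta_g,\qquad \dot x=\frac{z_g\pm b_gw_g}{c_g},
\]
and the query token has
\[
x_L=-\sum_{h\le k}\frac{b_h}{t}\,w_h,\qquad
\dot x_L=-\sum_{h\le k}\frac{c_h}{\Gamma}\,z_h.
\]
All these vectors have norm one. For $h\le k$ we get $q_h=b_hw_h$ and $\dot q_h=(tc_h/\Gamma)z_h$.

\begin{lemma}[Heads attending to separate groups]
\label{lem:lower}
Suppose that for each $h\le k$, head $h$ has zero offsets on group $h$ and gives that group mass at least $1-\delta$. Then
\[
\Lambda_L(U)\ge t+\Gamma-\frac2\Gamma\sum_{h\le k}c_h^2|\eta_h|^2-(2+6t)\,\delta\sqrt k.
\]
\end{lemma}

\begin{proof}
Fix $h\le k$. Put $y_j=\ip{z_h}{x_j}$ and $\dot\ell_j=\ip{q_h}{\dot x_j}+\ip{\dot q_h}{x_j}$, so that $|y_j|\le1$ and $|\dot\ell_j|\le2t$. The component along $z_h$ of the output derivative is
\[
G_h=\E_h\bigl[\ip{z_h}{\dot x}+y\dot\ell\bigr]-\E_hy\;\E_h\dot\ell.
\]
On group $h$ the logits of head $h$ vanish, so the conditional distribution is uniform. On that group $y=\pm r_h$ and $\dot\ell=\pm(b_h^2/c_h+r_htc_h/\Gamma)$. The quantity in brackets there equals
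\[
\frac1{c_h}+\frac{r_hb_h^2}{c_h}+\frac{r_h^2tc_h}{\Gamma}\;\ge\;r_h^2c_h\Bigl(1+\frac t\Gamma\Bigr).
\]
Everywhere its absolute value is at most $1+2t$. Its mean therefore differs from its value on group $h$ by at most $2(1+2t)\delta$. Also $|\E_hy|\le\delta$. Hence $G_h\ge r_h^2c_h(1+t/\Gamma)-(2+6t)\delta$.

Pair the output derivative with the unit vector $\sum_hc_hz_h/\Gamma$. Since $\sum_hc_h\le\Gamma\sqrt k$,
\[
\Lambda_L(U)\ge\Bigl(1+\frac t\Gamma\Bigr)\frac{\Gamma^2-\sum_hc_h^2|\eta_h|^2}{\Gamma}-(2+6t)\delta\sqrt k.
\]
The claim follows because $t\le\Gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
By \eqref{eq:budgets} and \eqref{eq:head}, $T^2\le H+t^2$. So $C_H(t)\le C_H^{\mathrm{sep}}(t)\le t+\sqrt{t^2+H}$.

Apply Lemma~\ref{lem:lower} with $k=H$, $b_h=t/\sqrt H$ and $\eta_h=0$, masking the last row of head $h$ to group $h$. Then $\delta=0$, and $C_H^{\mathrm{sep}}(t)\ge t+\sqrt{t^2+H}$.

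Finally take $k=1$, no offsets, and one group of $2n$ tokens. The query's own logit is $-t$, so we may take $\delta=1/(2n)$. Letting $n\to\infty$ gives $C_H(t)\ge t+\sqrt{t^2+1}$ for every $H$. For $H=1$ this matches the upper bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:free}: A Bound Independent of the Number of Heads}

With shared offsets, let $\mu$ be the softmax of the offsets in row $i$. Then
\begin{equation}
\label{eq:tilt}
p_h(j)=\frac{\mu_j\,e^{\ip{q_h}{x_j}}}{Z_h},\qquad Z_h=\E_\mu e^{\ip{q_h}{x}}.
\end{equation}
The variable $\xi=e^{\ip{q_h}{x}}$ lies in $[e^{-b_h},e^{b_h}]$, so $\xi^2\le2\xi\cosh b_h-1$. This gives the Kantorovich inequality
\[
\E_\mu(\xi/Z_h)^2\le\frac{2\cosh b_h}{Z_h}-\frac1{Z_h^2}\le\cosh^2b_h.
\]
By Cauchy--Schwarz, $a_h^2=|\E_\mu[(\xi/Z_h)V_h\dot x]|^2\le\cosh^2b_h\;\E_\mu|V_h\dot x|^2$. Since $\mu$ is the same for all heads, \eqref{eq:budgets} yields
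\begin{equation}
\label{eq:sech}
\sum_h\frac{a_h^2}{\cosh^2b_h}\le1.
\end{equation}
Put $s=\sum_ha_h^2b_h^2\in[0,t^2]$. From $1-\cosh^{-2}b=\tanh^2b\le b^2$ and \eqref{eq:sech} we get $\sum_ha_h^2\le1+s$. By \eqref{eq:head},
\[
T\le\Bigl(\sum_ha_h^2\Bigr)^{1/2}+\Bigl(\sum_hb_h^2(1-a_h^2)\Bigr)^{1/2}\le\sqrt{1+s}+\sqrt{t^2-s}.
\]
For $t\le1$ the right side is nonincreasing in $s$, so $T\le1+t$. For every $t$ it is at most $\sqrt{2+2t^2}$. Lemma~\ref{lem:upper} now gives the two stated bounds.

It remains to compare with $C_1(t)$. The inequality $1+2t\le\frac54C_1(t)$ is equivalent to $4+3t\le5\sqrt{1+t^2}$, which is Cauchy--Schwarz. The inequality $t+\sqrt{2+2t^2}\le\frac54C_1(t)$ is equivalent to $(4\sqrt2-5)\sqrt{1+t^2}\le t$. For $t\ge1$ the left side is at most $(8-5\sqrt2)\,t<t$. \qed

\begin{remark}[Rotary embeddings]
\label{rem:rope}
Suppose a position-dependent rotation acts between the query and key in each head, and the offsets are shared. Take $t=dB^2\|W^Q\|_2\max_h\|W_h^K\|_2/(\tau\sqrt{d_h})$. The effective query $q_{hj}$ now depends on the key position $j$. Still, $|q_{hj}|\le b_h$ and $|\dot q_{hj}|\le b_h'$ for numbers with $\sum_hb_h^2\le t^2$ and $\sum_h(b_h')^2\le t^2$. The proof of \eqref{eq:sech} uses only the range of the logits, so $\sum_ha_h^2\le1+t^2$. The covariance terms of head $h$ have total norm at most $b_h+b_h'$. Hence $\Lip(\MHA;\mathcal D_B)\le(2t+\sqrt{1+t^2})\|W^O\|_2\|W^V\|_2$ for every $H$.
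\end{remark}

\subsection{Proof of Theorem~\ref{thm:count}: Effective Number of Heads}

Write $\lambda(t)=\log t/\log\log t$. All asymptotic estimates in this subsection depend on $t$ alone. In the setting of \eqref{eq:tilt}, put $b_*=e^4$. Call head $h$ \emph{small} if $b_h\le b_*$, and \emph{critical} if $b_h>b_*$ and $\sigma_h^2>1-b_h^{-2}$.

\begin{lemma}[Critical heads have separated scales]
\label{lem:separation}
If $g\ne h$ are critical and $b_h\ge b_g$, then $b_h/b_g\ge\log b_h$.
\end{lemma}

\begin{proof}
We bound the Kullback--Leibler divergence $\KL(p_g\|p_h)$ from both sides. The two rows have the same support by \eqref{eq:tilt}.

\emph{The means are small.} Let $m_h=\E_hx$. Since $\sigma_h^2\le\Var_hx\le1-|m_h|^2$, criticality gives $|m_h|<1/b_h$. Likewise $|m_g|<1/b_g$. By \eqref{eq:tilt},
\begin{align}
\KL(p_g\|p_h)&\le\KL(p_g\|p_h)+\KL(p_h\|p_g)=\ip{q_h-q_g}{m_h-m_g}\notag\\
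&\le(b_h+b_g)\Bigl(\frac1{b_h}+\frac1{b_g}\Bigr)\le3+\frac{b_h}{b_g}.
\label{eq:klupper}
\end{align}

\emph{The rows are nearly disjoint.} Let $f_j=|V_gx_j|^2\in[0,1]$. By \eqref{eq:budgets}, $f_j\le1-|V_hx_j|^2$. Therefore
\[
\E_gf\ge\sigma_g^2>1-e^{-8},\qquad \E_hf\le1-\sigma_h^2<b_h^{-2}.
\]
Put $\phi=2f\log b_h$. By convexity $e^\phi\le1+(b_h^2-1)f$, so $\E_he^\phi\le2$. Jensen's inequality gives
\[
\log\E_he^\phi=\log\E_g\bigl[e^\phi p_h/p_g\bigr]\ge\E_g\phi-\KL(p_g\|p_h).
\]
Hence $\KL(p_g\|p_h)\ge2(1-e^{-8})\log b_h-\log2$. Together with \eqref{eq:klupper},
\[
\frac{b_h}{b_g}\ge2(1-e^{-8})\log b_h-3-\log2\ge\log b_h.
\]
The last step uses $\log b_h>4$ and $4(1-2e^{-8})>3+\log2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
\emph{Upper bound.} List the query norms of the critical heads in decreasing order. They lie in $(e^4,t]$. Fix $Y>4$. By Lemma~\ref{lem:separation}, successive norms above $e^Y$ have ratio at least $Y$, and all successive norms have ratio at least $4$. The number $K$ of critical heads therefore satisfies
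\[
K\le2+\frac{\log t}{\log Y}+\frac{Y}{\log4}.
\]
The choice $Y=\log t/(\log\log t)^2$ gives $K\le(1+o(1))\lambda(t)$.

For the small heads, \eqref{eq:sech} gives $\sum_{\mathrm{small}}a_h^2\le\cosh^2b_*$. These heads also satisfy $p_h\le e^{2b_*}\mu$, so
\[
\sum_{\mathrm{small}}\sigma_h^2\le e^{2b_*}\,\E_\mu\sum_h|V_hx|^2\le e^{2b_*}.
\]
By \eqref{eq:head}, $\sum_{\mathrm{small}}|o_h|^2\le C_*:=(\cosh b_*+b_*e^{b_*})^2$, an absolute constant.

Again by \eqref{eq:head}, a critical head has $|o_h|^2\le b_h^2+1$. A head that is neither small nor critical has $|o_h|^2\le1+b_h^2\sigma_h^2\le b_h^2$. Summing gives $T^2\le t^2+K+C_*$, so $N_H(t)\le(1+o(1))\lambda(t)$. Theorem~\ref{thm:sharp} gives $N_H(t)\le H$.

\emph{Lower bound.} For large $t$, set
\[
\varrho=\log t\,\log\log t,\qquad n=\lceil t^3\rceil,\qquad
k=\min\Bigl\{H,\Bigl\lfloor\frac{\log t}{\log\varrho}\Bigr\rfloor\Bigr\}.
\]
Then $k=(1+o(1))\min\{H,\lambda(t)\}$. Let $b_h=b_1\varrho^{1-h}$ for $h\le k$, with $b_1$ chosen so that $\sum_hb_h^2=t^2$. Since $\varrho\ge2$, we have $b_1\ge t/2$. Since $\varrho^k\le t$, every $b_h$ is at least $\varrho/2\ge1$.

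Use the construction of Lemma~\ref{lem:lower} with no offsets, with $2n^g$ tokens in group $g$, and with
\[
\eta_g=\sum_{h<g}\frac{2(g-h)\log n}{b_h}\,w_h.
\]
These shifts satisfy
\[
b_g^2|\eta_g|^2\le\zeta:=4(\log n)^2\sum_{m\ge1}m^2\varrho^{-2m}=O\bigl((\log\log t)^{-2}\bigr).
\]
Thus $|\eta_g|\le1$ for large $t$, and $c_g^2|\eta_g|^2\le2\zeta$.

In head $h$, a token of group $g$ has logit $-2(g-h)_+\log n$. The unnormalized weight of the whole group is
\[
2n^g\,n^{-2(g-h)_+}=2n^{h-|g-h|}.
\]
The query token has logit $-b_h^2/t$ and so weight at most one. The mass that head $h$ puts outside group $h$ is therefore at most $\frac2{n-1}+\frac1{2n}\le\frac3n$, where we used $n\ge5$.

Lemma~\ref{lem:lower} with $\delta=3/n$ gives
\[
\sqrt{t^2+N_H(t)}\ge\Gamma-\Delta,\qquad
\Delta=\frac{4k\zeta}{\Gamma}+\frac{3(2+6t)\sqrt k}{n}.
\]
For large $t$ we have $\Delta\le\Gamma\le2t$. Squaring and using $\Gamma^2=t^2+k$,
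\[
N_H(t)\ge k-2\Gamma\Delta\ge k-8k\zeta-O(\sqrt k/t)=(1-o(1))\,k.\qedhere
\]
\end{proof}

\section{Extended Related Work}
\label{app:related}

\paragraph{Comparison with Emadi (2026).}
The factor $\theta(p)$, the softmax identity, its two-valued extremizers, and the idea of carrying $\theta$ into a block-$\infty$/RMS layer bound are due to \citet{emadi}. Theorem~\ref{thm:main} retains the two-valued structure and extends the equality to perturbations of the query and tokens. Emadi's layer estimates are upper bounds that add the pathways and the heads. We do not revisit that paper's analysis of gradient paths or its experiments.

\paragraph{Attention in the maximum token norm.}
\citet{edelman} use this norm in covering arguments. \citet[Proposition~7]{large} bound the sensitivity of attention to independently varying queries, keys and values of unit size, which leads to their multiplier $1/3$. \citet{newhouse} extend the estimate to other sizes. \citet{large} also use the multiplier $1/3$ for several heads, on the basis of the one-head estimate. A head-by-head argument takes the maximum over tokens separately in each head. It cannot by itself give Theorem~\ref{thm:free}, since it would apply equally to separate masks, where the constant is at least $\sqrt H$.

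\paragraph{Sharp softmax estimates.}
\citet{nair} proves the optimal constant $1/2$ from $\ell_p$ to $\ell_p$. \citet{ma} prove the constant $1$ from $\ell_\infty$ to $\ell_1$ and its optimality. The sharp hyperbolic-tangent bound on total variation of \citet{cohen} is applied to attention updates by \citet{somasundaram}. These results control the attention row, and do not address the simultaneous motion of the values.

\paragraph{Other geometries and borrowed tools.}
\citet{kim}, \citet{dasoulas}, \citet{castin} and \citet{yudin} study attention in Frobenius, entrywise or Wasserstein geometry, where the constants are not directly comparable with ours. The covariance form of the attention derivative appears in \citet{kim} and \citet{castin}. Combining heads by a root-sum-square appears in \citet{kim}, and lower bounds built from clusters of very unequal mass appear in \citet{castin}. Our proofs also use three classical tools, each derived where it is needed: the Kantorovich inequality, the formula for the symmetrized divergence in an exponential family, and the Donsker--Varadhan inequality.

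\end{document}
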